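# Simple Load Balancing with One Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ tokens be placed on the $n\ge 2$ nodes of a complete graph. In every step, two uniformly random nodes pool their tokens and split them as evenly as integers allow. Berenbrink, Friedetzky, Kaaser, and Kling proved that, with high probability, all loads are within one of the rounded average after $O(n\log n+n\log\Delta)$ steps, where $\Delta\ge1$ is the initial gap between the largest and the smallest load. We replace the three phases of their proof by a single drift inequality. If $x_i$ is the load of node $i$ minus the rounded average, then each step multiplies the expectation of $\sum_i (x_i^2-|x_i|)$ by at most $1-1/(8n)$. The theorem follows from Markov's inequality.

## 1 Introduction

Suppose that $n$ nodes, any two of which can interact, hold $m$ indivisible tokens and want to share them equally. In each step a uniformly random pair of nodes meets and divides its tokens into two piles whose sizes differ by at most one. The system is *almost perfectly balanced* once every load is within one of the integer nearest to $m/n$. Berenbrink, Friedetzky, Kaaser, and Kling [4] showed that, with high probability, this happens within $O(n\log n+n\log\Delta)$ steps if the initial loads differ by at most $\Delta\ge1$. We give a self-contained proof of their theorem with explicit constants. It consists of one inequality about two integers, one summation, and Markov's inequality.

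**Related Work.** The closest work is [4], whose conference version also shows that the bound is asymptotically tight. Its first phase tracks the sum of squared deviations from the average. Rounding adds an error term to the drift of this potential, so the argument stops when the potential is of order $n$. Two further phases follow individual tokens, each under its own rule for which tokens move. The proof also uses Chernoff bounds, union bounds over tokens, and a coupling that handles the minimum load.

Mocquard, Anceaume, and Sericola [7] analyzed the same process as a population protocol. Mocquard, Robin, Sericola, and Anceaume [8] later obtained explicit convergence bounds by means of a coupling. For balancing along matchings with randomized rounding, Sauerwald and Sun [9] reach a constant load difference on regular graphs in the random matching model, and Berenbrink et al. [3] reach a difference of $3$ on all connected graphs. These last two analyses are much longer, and their guarantees are weaker than almost perfect balance.

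Several of our ingredients are borrowed. The overall plan, a quadratic potential that contracts in expectation, is the standard one for divisible loads (see [1]). The formula for the decrease of the squares, equation (3) below, is the one in the first phase of [4]. The final step is the usual tail bound for multiplicative drift [5, 6]. Potentials that ignore values within a threshold are also known. One-sided squared excesses are used in [2] for a voting process and, as we recall it, the analysis in [7, 8] switches to a truncated quadratic once the ordinary one is $O(n)$.

The contribution of this note is the observation that the two-sided potential $\sum_i(x_i^2-|x_i|)$, with $x_i$ the deviation from the rounded average, contracts from *every* configuration. This removes the need for phases and for tracking tokens. We are not aware of an earlier single-phase proof.

### 1.1 Model and Notation

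Let $n\ge2$, and let $\boldsymbol L(t)=(\ell_1(t),\dots,\ell_n(t))$ list the loads after $t$ steps. Each step draws an ordered pair $(u,v)$ of distinct nodes, uniformly and independently of the past, and sets
$$
\ell_u(t+1)=\left\lceil\frac{\ell_u(t)+\ell_v(t)}2\right\rceil,\qquad
\ell_v(t+1)=\left\lfloor\frac{\ell_u(t)+\ell_v(t)}2\right\rfloor .
$$
All other loads stay the same. The *initial discrepancy* is $\Delta=\max_i\ell_i(0)-\min_i\ell_i(0)$. We assume $\Delta\ge1$, since otherwise there is nothing to prove.

Write $\varnothing=m/n$ for the average load and $\lfloor\varnothing\rceil$ for a nearest integer, with a tie broken either way. The *normalized load* of node $i$ is $x_i(t)=\ell_i(t)-\lfloor\varnothing\rceil$. Because the shift is an integer, normalized loads obey the same update rule as loads. Because tokens are conserved, at all times
$$
\Bigl|\sum_{j=1}^n x_j(t)\Bigr|=n\,\bigl|\varnothing-\lfloor\varnothing\rceil\bigr|\le\frac n2 . \tag{1}
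$$

## 2 Analysis

The whole analysis uses the potential
$$
\Phi(t)=\sum_{i=1}^n f\bigl(x_i(t)\bigr),\qquad\text{where } f(a)=a^2-|a| . \tag{2}
$$
The function $f$ vanishes on $\{-1,0,1\}$ and is at least $2$ on all other integers. Hence $\Phi(t)=0$ exactly when the system is almost perfectly balanced. In Step 1 we bound the decrease of $\Phi$ when two given nodes meet. In Step 2 we average this bound over the random pair and obtain the following theorem.

**Theorem 1.** *Start the process on $n\ge2$ nodes from any load vector $\boldsymbol L(0)\in\mathbb N_0^n$ with discrepancy $\Delta\ge1$. Let $T$ be the first time at which every load lies in $\{\lfloor\varnothing\rceil-1,\lfloor\varnothing\rceil,\lfloor\varnothing\rceil+1\}$. Then, for every integer $t\ge0$,*
$$
\Pr[T>t]\le n\Delta^2\,e^{-t/(8n)} .
$$
*In particular, for every constant $c>0$, with probability at least $1-n^{-c}$,*
$$
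T\le\bigl\lceil 8(c+1)\,n\ln n+16\,n\ln\Delta\bigr\rceil=O(n\log n+n\log\Delta).
$$

The proof also shows that $\Phi$ never increases, so the system stays almost perfectly balanced after time $T$.

### 2.1 Step 1: Balancing Two Nodes

For integers $a$ and $b$, let $a'=\lceil (a+b)/2\rceil$ and $b'=\lfloor (a+b)/2\rfloor$. When two nodes with normalized loads $a$ and $b$ meet, the potential decreases by
$$
\delta(a,b)=f(a)+f(b)-f(a')-f(b') .
$$

**Lemma 2.** *For all integers $a$ and $b$ we have $\delta(a,b)\ge0$. If $|a|\ge2$, then*
$$
\delta(a,b)\ge\frac{(a-b)^2-1}{4}.
$$

*Proof.* We write $\delta(a,b)=q-z$, where $q$ is the decrease of the squares and $z$ is the decrease of the absolute values, and we compare the two. Since $a'+b'=a+b$, and $a'-b'\in\{0,1\}$ has the same parity as $a-b$,
$$
q=a^2+b^2-a'^2-b'^2=\frac{(a-b)^2-(a'-b')^2}{2}=\left\lfloor\frac{(a-b)^2}{2}\right\rfloor . \tag{3}
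$$
Since $a'$ and $b'$ cannot have opposite signs,
$$
z=|a|+|b|-|a'|-|b'|=|a|+|b|-|a+b| .
$$

If $ab\ge0$, then $z=0$. If $ab<0$, then $z=2\min\{|a|,|b|\}$ and $(a-b)^2\ge4|ab|$, so (3) gives
$$
q\ge 2|ab|=z\cdot\max\{|a|,|b|\}.
$$
In both cases $z\le q$, which proves the first claim. If $|a|\ge2$, then in both cases $z\le q/2$, and therefore $\delta(a,b)\ge q/2\ge\bigl((a-b)^2-1\bigr)/4$. $\square$

### 2.2 Step 2: Averaging over the Pair

We apply the second bound of Lemma 2 only at nodes that contribute to $\Phi$. Each of them contributes at least $2$, which is enough to absorb the rounding loss of $1$. For this reason the drift has no additive error term.

**Lemma 3.** *For every $t\ge0$,*
$$
\mathbb E\bigl[\Phi(t+1)\mid\boldsymbol L(t)\bigr]\le\Bigl(1-\frac1{8n}\Bigr)\Phi(t).
$$

*Proof.* Fix $\boldsymbol L(t)$ and write $x_i=x_i(t)$. We first show that every node $i$ satisfies
$$
\sum_{j=1}^n\delta(x_i,x_j)\ge\frac n8\,f(x_i). \tag{4}
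$$
If $|x_i|\le1$, this holds because $f(x_i)=0$ and $\delta\ge0$. If $|x_i|\ge2$, then
$$
\sum_{j=1}^n\delta(x_i,x_j)
\;\ge\;\frac14\sum_{j=1}^n\bigl(x_i^2-2x_ix_j-1\bigr)
\;\ge\;\frac n4\bigl(x_i^2-|x_i|-1\bigr)
\;\ge\;\frac n8\,f(x_i).
$$
The first inequality is Lemma 2 with the terms $x_j^2\ge0$ dropped. The second follows from (1), and the third from $f(x_i)\ge2$. This proves (4).

Each ordered pair of distinct nodes is drawn with probability $1/(n(n-1))$. Since $\delta(a,a)=0$, we may include the terms with $j=i$ in the expected decrease. Summing (4) over $i$ then gives
$$
\Phi(t)-\mathbb E\bigl[\Phi(t+1)\mid\boldsymbol L(t)\bigr]
=\frac1{n(n-1)}\sum_{i=1}^n\sum_{j=1}^n\delta(x_i,x_j)
\ge\frac{\Phi(t)}{8(n-1)}\ge\frac{\Phi(t)}{8n}. \qquad\square
$$

*Proof of Theorem 1.* The smallest and largest initial loads are integers that enclose $\varnothing$, so they also enclose $\lfloor\varnothing\rceil$. Thus $|x_i(0)|\le\Delta$ for all $i$, and $\Phi(0)\le n\Delta^2$. If $T>t$, then $\Phi(t)\ge1$. Markov's inequality and $t$ applications of Lemma 3 yield
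$$
\Pr[T>t]\le\mathbb E[\Phi(t)]\le\Bigl(1-\frac1{8n}\Bigr)^t\,\Phi(0)\le n\Delta^2\,e^{-t/(8n)} .
$$
The right-hand side is at most $n^{-c}$ as soon as $t\ge8(c+1)\,n\ln n+16\,n\ln\Delta$. $\square$
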